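# On deterministic minimizers of nondeterministic combinatorial filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nondeterministic combinatorial filter can specify a robot's estimator compactly, and one then wants the smallest deterministic filter that implements it. Zhang and Shell proved this problem PSPACE-hard and asked whether its decision version belongs to PSPACE. We show that it is NEXP-complete when the size bound is written in binary. More strongly, for each fixed $0<\varepsilon<1$, it is NEXP-hard to tell whether an $n$-state filter has a deterministic implementation with at most $2^{n^\varepsilon}$ states or needs at least $2^{n-n^\varepsilon}$. Two observations and two colors suffice. The power set construction never uses more than $2^n$ states, so its approximation ratio is optimal up to lower-order terms in the exponent, even among exponential-time algorithms, unless EXP = NEXP.

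## I. Introduction

How much memory a robot needs is a basic design question, and one would like software to answer it. Combinatorial filters [2] make the question precise. They are finite transition systems that read sensor observations and report colors, which stand for estimates or actions. To minimize a filter is to find a smallest one whose reports are all permitted by the original. O'Kane and Shell [3] showed that this is NP-hard when both filters are deterministic.

Zhang and Shell [1] admitted nondeterministic inputs. They proved minimization PSPACE-hard whether or not the minimizer must be deterministic, and gave a matching upper bound for nondeterministic minimizers. A sequel [4] studies a restricted form of nondeterminism. For deterministic minimizers, which can be superpolynomially larger than the input, [1] left membership in PSPACE open. We know of no later improvement to its lower bound.

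This paper determines the complexity of that problem. With the size bound in binary it is NEXP-complete (Theorem 15), so it lies in PSPACE only if PSPACE = NEXP. This follows from our main result, Theorem 14: for every fixed $0<\varepsilon<1$, it is NEXP-hard to distinguish $n$-state inputs whose deterministic minimizer has at most $2^{n^\varepsilon}$ states from those whose minimizer has at least $2^{n-n^\varepsilon}$.

The nearest inapproximability results concern automata. Pitt and Warmuth [5] ruled out polynomial approximation of the smallest DFA consistent with a sample, unless P = NP. Chalermsook, Laekhanukit and Nanongkai [6] obtained the tight exponent in terms of sample size, assuming NP ≠ RP. For an NFA, Baburin and Cotterell [7] show that estimating the size of the minimal DFA to within a polynomial is PSPACE-hard. All of these problems are solvable in polynomial space.

Our proof draws on several earlier ideas:

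- Detecting faulty computations with a small NFA is due to Meyer and Stockmeyer [8]. Gawrychowski et al. [9] program NFAs to prove a different NEXP-hardness result.
- Extracting a satisfying assignment from the loops of a small automaton appears in [5].
- Excluding one answer pattern for each tuple of queries is the notion of membership comparability [10], which Sivakumar [11] combined with polynomial encodings.
- We encode assignments by multilinear extensions, as in [12], and decode them in the spirit of local list decoding [13].

No PCP theorem is used.

## II. What a small filter must forget

This section is an informal guide to the reduction. Nothing later depends on it.

Take $N=2^\ell$ states of a nondeterministic filter, named by the $\ell$-bit patterns. An input string can cause any set $v$ of half of these states to be occupied. A deterministic filter with fewer than $\binom N{N/2}$ states confuses two such sets. It therefore loses track of whether some pattern belongs to $v$.

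Now fix an exponentially large Boolean formula. Before presenting $v$, the string poses $\ell$ yes/no queries about a satisfying assignment. A filter with such an assignment built in keeps only one bit of $v$, the bit at the pattern of correct answers. We arrange that this bit is always enough. Losing track of a pattern can then be read as asserting that it is not the pattern of correct answers. If the formula is unsatisfiable, the assertions made by a small filter contradict each other.

There are two obstacles to exploiting the contradiction. First, the small filter must not learn which assertions are being collected, or it could adjust its later ones. We signal that an assertion is collected by the choice between the two confused sets, which it cannot see. Second, the contradiction must be checked using only $N^\varepsilon$ further states. We do this recursively, each time turning assertions about $j+1$ queries into one assertion about $j$ queries.

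## III. Filters and their deterministic minimization

We use the model of [1].

**Definition 1 (filter).** A *filter* is a tuple $\mathscr F=(V,V_0,Y,\tau,C,c)$. It consists of finite sets of states $V$, initial states $V_0\subseteq V$, observations $Y$ and colors $C$, together with transition labels $\tau:V\times V\to2^Y$ and outputs $c:V\to2^C\setminus\{\varnothing\}$. It is *deterministic* if it has one initial state and each state has at most one successor under each observation.

A string *reaches* a state if it labels a path to that state from an initial one. Write $\mathcal C(\mathscr F,w)$ for the union of the color sets of the states that $w$ reaches. This set is empty exactly when $w$ reaches no state, in which case $w$ *crashes*.

**Definition 2 (output simulation).** A filter $\mathscr H$ *output simulates* $\mathscr F$ if every string $w$ that does not crash on $\mathscr F$ satisfies $\varnothing\ne\mathcal C(\mathscr H,w)\subseteq\mathcal C(\mathscr F,w)$.

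Let $\operatorname{opt}(\mathscr F)$ be the least number of states in a deterministic filter that output simulates $\mathscr F$. Following [1], the problem of finding such a filter is called PFDM.

> **Decision Problem: Deterministic Filter Minimization (PFDM-DEC)**
>
> *Input:* A filter $\mathscr F$ and a positive integer $k$, in binary.
>
> *Output:* Yes if and only if $\operatorname{opt}(\mathscr F)\le k$.

Throughout, $n$ is the number of states of $\mathscr F$ and $|\mathscr F|$ is the length of its description.

## IV. Background

EXP and NEXP denote deterministic and nondeterministic time $2^{\mathrm{poly}}$. Reductions are polynomial-time and many-one. We start from two standard complete problems.

A *succinct formula* is a 3-CNF formula given by a Boolean circuit that maps the index of a clause to its three literals. If the description has length $m$, we may take the set of variables to be $\{0,1\}^m$.

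**Lemma 3 ([14]).** Satisfiability of succinct formulas is NEXP-complete.

**Lemma 4 ([8]).** Deciding whether an NFA over $\{0,1\}$ accepts every string is PSPACE-complete.

## V. Complexity of deterministic filter minimization

We first give the upper bound. We then develop two tools, one for building filters and one for refuting formulas, and combine them in the reduction. Constants hidden by $O(1)$ are absolute.

### A. Upper bounds

**Lemma 5.** We have $\operatorname{opt}(\mathscr F)\le2^n$, and PFDM-DEC is in NEXP. It is also decidable in space polynomial in $|\mathscr F|+k$.

*Proof.* Apply the power set construction and give each nonempty subset the union of its members' colors. The result output simulates $\mathscr F$.

Let $\mathscr H$ be a deterministic candidate. To each string associate the set of states it reaches in $\mathscr F$, paired with the state it reaches in $\mathscr H$ or a crash symbol. This pair determines whether the string violates Definition 2. Testing $\mathscr H$ is therefore a reachability question on such pairs.

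Guessing $\mathscr H$ with at most $\min(k,2^n)$ states and searching the pairs gives a NEXP algorithm. Enumerating the candidates and using Savitch's theorem gives the space bound. ∎

### B. Programming a filter

We describe filters by programs that move marks between cells. Most cells will cost only one state each.

**Definition 6 (marking machine).** A *marking machine* of size $s$ has $N=2^\ell$ *drum cells*, where $1\le\ell\le s$, and at most $s$ *side cells*. Three distinct side cells are designated $\mathit{start}$, $\mathit{out}_0$ and $\mathit{out}_1$. Each cell is marked or clear. An *instruction* names at most one drum cell and is one of:

- skip;
- clear $r$;
- $r\to r'$, which marks $r'$ if $r$ is marked and changes nothing else.

The machine's *controller* has configurations that are bit strings of a common length. One configuration is initial and another is final. Its *steps* are triples (configuration, instruction, next configuration), recognized by a given circuit with at most $s$ inputs and gates. In particular, the controller cannot inspect the marks.

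A *run* is a chain of steps from the initial to the final configuration, executed with only $\mathit{start}$ marked at first. We require that every run leave the drum clear. The *result* of a run is the set of bits $i$ for which $\mathit{out}_i$ ends up marked.

An *observer* is a four-state deterministic automaton that reads steps and displays a bit in each state. It is *correct* if, after every run, it displays a member of the result. Its transition table may be arbitrary.

**Lemma 7.** From a marking machine one can build, in time polynomial in $N+s$, a filter $\mathscr F$ with observations $\{\mathtt a,\mathtt b\}$, colors $\{0,1\}$, one color per state, and $N\le n\le N+s^{O(1)}$ states, such that:

1. There are a string $\langle\theta\rangle$ for each step $\theta$, and a string $\#$, such that $\mathcal C(\mathscr F,\langle\theta_1\rangle\cdots\langle\theta_t\rangle\#)$ equals the result of $\theta_1\cdots\theta_t$ for every run.
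2. If the machine has a correct observer, then $\operatorname{opt}(\mathscr F)\le2^{s^{O(1)}}$.

*Proof.* We work over a larger alphabet first.

*Ticks.* Number the drum cells modulo $N$, and give the controller a clock modulo $N$ that starts at $0$. A *tick* either waits or performs a step, and then increments the clock. A step naming drum cell $p$ may be performed only when the clock reads $p$. The *command* of a tick is its instruction with any drum cell replaced by the symbol $\mathit{head}$. A wait has the command skip. There are $O(s^2)$ possible commands.

A circuit of size $s^{O(1)}$ takes a description of a tick, including the old and new configuration and clock, and computes whether the tick is legal and which command it has. The *block* of a tick lists the values of all inputs and gates of this circuit, pads the list to even length, and appends the command as a single letter. All blocks have the same odd length $\lambda$.

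Let $\Gamma=\{\eta_0,\dots,\eta_g\}$ consist of the two bits and all possible commands. A word over $\Gamma$ is *valid* if it lists the blocks of a chain of ticks from the initial configuration, with clock $0$, to the final configuration. The steps performed in a valid word form a run.

*Detecting invalid words.* A word is invalid exactly when it is not a nonempty sequence of properly formatted blocks, or it violates one of $s^{O(1)}$ local conditions. These conditions prescribe:

- each gate's value, the legality bit, the padding and the command;
- agreement of each block's new configuration and clock with the next block's old ones;
- the required values in the first and last blocks.

Each condition involves at most three letters, within one block or two consecutive blocks. An NFA can guess the condition and the block, count to these letters and compare them. Hence an NFA with $s^{O(1)}$ states, the *checker*, accepts exactly the invalid words.

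*Carrying the marks.* A second NFA has as states the side cells and $N$ *positions* $0,\dots,N-1$. Position $0$ is $\mathit{head}$, and the initial state is $\mathit{start}$. Each letter first applies a relation to the states and then advances every position by one, modulo $N$. For bits and skip, the relation is the identity. For $r\to r'$, add $(r,r')$ to the identity. For clear $r$, remove $(r,r)$ from it.

After $i$ letters, regard drum cell $p$ as lying at position $i-(p\lambda+\lambda-1)$. The command of tick $t=0,1,\dots$ is preceded by $t\lambda+\lambda-1$ letters, so it finds cell $p$ at position $(t-p)\lambda$. Since $\lambda$ is odd, this is the head exactly when $t\equiv p\pmod N$. By induction along a valid word, the states reached are precisely the marked cells.

*Two observations.* Take the disjoint union of the two NFAs. Encode $\eta_i$ as $\mathtt b^i\mathtt a$, and put $\#=\mathtt b^{g+1}$.

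Positions $1,\dots,N-1$ remain single states, which loop on $\mathtt b$ and advance on $\mathtt a$. Replace every other state $x$ by copies $(x,0),\dots,(x,g)$, and identify $x$ with $(x,0)$. On $\mathtt a$, the copy $(x,i)$ moves to the $\eta_i$-successors of $x$. On $\mathtt b$, it moves to $(x,i+1)$ if $i<g$.

Add two states $Z_0,Z_1$ that loop on both observations. On $\mathtt b$, let $(\mathit{out}_i,g)$ move to $Z_i$, and let $(x,g)$ move to both $Z_0$ and $Z_1$ if $x$ is an accepting state of the checker. No other $(x,g)$ has a $\mathtt b$-transition. Color $Z_1$ with $1$ and all other states with $0$.

This is $\mathscr F$. It has at most $N+s^{O(1)}$ states. All positions are reachable through the command $\mathit{start}\to\mathit{head}$, so $n\ge N$ even if unreachable states are removed.

A string not containing $\#$ reaches only states of color $0$. Any other string, split at its first $\#$, has the form $\mathrm{code}(w)\,\#\,w'$ for a unique $w\in\Gamma^*$. If $w$ is invalid, both colors are output. If $w$ is valid, the drum is clear, so the states reached are exactly the $Z_i$ with $i$ in the result of the run.

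For (1), let $\langle\theta\rangle$ encode the $N$ ticks that start at clock $0$, perform $\theta$ at the first permitted time, and otherwise wait.

For (2), a deterministic filter decodes its input, stores the current block, and passes each performed step to the observer. It outputs $0$ until the first $\#$ is complete, and the observer's bit from then on. It ignores malformed blocks. By the description of the outputs above, it output simulates $\mathscr F$, and it has $2^{s^{O(1)}}$ states. ∎

### C. Short refutations

Fix a succinct formula $\Phi$ of length $m$ and an integer $\ell\ge1$. Set
$$d=\ell+3,\qquad \kappa=\ell+2+\lceil\log_2(dm)\rceil,\qquad D=\kappa(dm+1),\qquad M=3d^3D.$$
Let $\mathbb F$ be the field with $2^\kappa$ elements, and fix an $\mathbb F_2$-linear map $\pi:\mathbb F\to\mathbb F_2$ with $\pi(1)=1$. Let $\mathcal P$ be the space of univariate polynomials over $\mathbb F$ of degree at most $dm$. Its dimension over $\mathbb F_2$ is $D$.

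A *query* is an element of $Q=\mathbb F^m\times\mathbb F$. An assignment $f:\{0,1\}^m\to\{0,1\}$ extends uniquely to a multilinear polynomial $g_f$ on $\mathbb F^m$. It answers queries by
$$\hat f(p,\alpha)=\pi(\alpha\,g_f(p)).$$
In particular, $\hat f(x,1)=f(x)$ for every variable $x$.

A *curve* is a map $\gamma:\mathbb F\to\mathbb F^m$ whose coordinates are polynomials of degree at most $d$. A *parity check* is a curve together with a list of at most $D+d$ pairs $(t_i,\alpha_i)\in\mathbb F^2$ such that
$$\sum_i\pi(\alpha_i u(t_i))=0\quad\text{for all }u\in\mathcal P.$$
Its queries are the pairs $(\gamma(t_i),\alpha_i)$, counted with multiplicity. A function $y:Q\to\mathbb F_2$ *obeys* the check if its values on these queries sum to zero. Every $\hat f$ obeys every parity check, because $g_f\circ\gamma\in\mathcal P$.

**Definition 8 (refutation).** A *claim* is a pair $(q,\beta)\in Q\times\mathbb F_2$. A *refutation* consists of at most $d^3$ clauses of $\Phi$, at most $3d^3$ parity checks and at most $M$ claims, such that no $y:Q\to\mathbb F_2$ does all of the following:

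- satisfies the clauses under the assignment $x\mapsto y(x,1)$;
- obeys the parity checks;
- has $y(q)=\beta$ for each claim $(q,\beta)$.

With clauses given by their indices, a refutation takes $(m\ell)^{O(1)}$ bits. It can be verified by exhaustive search in space $(m\ell)^{O(1)}$, since only the values of $y$ on the queries mentioned matter.

**Lemma 9.**

1. If $f$ satisfies $\Phi$, every refutation contains a claim $(q,\beta)$ with $\hat f(q)=1-\beta$.
2. Suppose $\Phi$ is unsatisfiable. For every $Q'\subseteq Q$ with $|Q'|\ge2^{-\ell}|Q|$ and every function $\beta:Q'\to\mathbb F_2$, some refutation uses only claims $(q,\beta(q))$ with $q\in Q'$.

*Proof.* For (1), take $y=\hat f$ in Definition 8.

For (2), call a nonempty set $X$ of variables *tied* if the queries of some parity check are the $(x,1)$ with $x\in X$, followed by at most $D$ queries from $Q'$. We first show that any $d$ distinct variables $x_1,\dots,x_d$ include a tied set.

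Choose distinct $t_1,\dots,t_d\in\mathbb F$ and a curve $\gamma_0$ with $\gamma_0(t_i)=x_i$. For uniformly random $\xi\in\mathbb F^m$, consider the curve
$$\gamma(t)=\gamma_0(t)+\xi\prod_{i=1}^d(t-t_i).$$
It passes through the same $d$ points, and $\gamma(t)$ is uniform for every other $t$. Since $|\mathbb F|\ge2d$, some $\xi$ gives the set
$$A=\{(t,\alpha):(\gamma(t),\alpha)\in Q'\}$$
density at least $2^{-\ell-1}$ in $\mathbb F^2$. Fix that $\xi$. Let $U\subseteq\mathcal P$ be the common kernel of the $\mathbb F_2$-linear functionals $u\mapsto\pi(\alpha u(t))$ for $(t,\alpha)\in A$.

Consider the average of $(-1)^{\pi(\alpha u(t))}$ over $u\in U$ and $t,\alpha\in\mathbb F$. For fixed $(t,\alpha)$, the average over $u$ is $0$ or $1$, and it is $1$ on $A$. For fixed $(u,t)$, the average over $\alpha$ is $1$ if $u(t)=0$ and is $0$ otherwise. A nonzero $u$ has at most $dm$ roots. Hence
$$2^{-\ell-1}\le\frac1{|U|}+\frac{dm}{|\mathbb F|}\le\frac1{|U|}+2^{-\ell-2},$$
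so $\dim U\le\ell+2<d$.

It follows that some nonempty sum of the $d$ functionals $u\mapsto\pi(u(t_i))$ vanishes on $U$. That sum lies in the span of the functionals defining $U$, so it equals a sum of at most $D$ of them. This identity is a parity check, and it exhibits a tied subset of $\{x_1,\dots,x_d\}$.

Now let $B$ be a maximal set of variables with no tied subset. Then $|B|<d$. For each variable $x\notin B$, the set $B\cup\{x\}$ has a tied subset, which must contain $x$. Fix a parity check for it. This check, with the claims $(q,\beta(q))$ for its queries from $Q'$, forces
$$y(x,1)=L_x\big((y(x',1))_{x'\in B}\big)$$
for an affine function $L_x$ on $\mathbb F_2^B$. For $x\in B$, let $L_x$ be the corresponding coordinate.

Substitute the $L_x$ into $\Phi$. Each clause becomes a polynomial of degree at most three on $\mathbb F_2^B$ that vanishes exactly where the clause is satisfied. These polynomials have no common zero, as $\Phi$ is unsatisfiable. Their span has dimension at most $(|B|+1)^3\le d^3$. So at most $d^3$ of them span it, and these have no common zero either.

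Take the corresponding clauses, the fixed parity checks for their variables outside $B$, and the at most $3d^3D$ associated claims. They form a refutation. ∎

### D. The hardness of PFDM

Put $P=M2^\ell$. For $0\le j<\ell$, a *level-$j$ certificate* consists of a pattern $\sigma\in\{0,1\}^j$, a refutation, and an injective assignment of the refutation's claims to numbers in $\{1,\dots,P\}$, called *phases*. We encode certificates as bit strings $z$ of a common length $S=(m\ell)^{O(1)}$.

Let $\rho$ be a phase, $q$ a query and $\omega\in\{0,1\}^{j+1}$. The certificate *fits* $(\rho,q,\omega)$ if either it assigns no claim to $\rho$, or it assigns to $\rho$ a claim $(q,\beta)$ with $\omega=(\sigma,1-\beta)$.

**Construction 10.** The machine has $N=2^\ell$ drum cells, named by the patterns in $\{0,1\}^\ell$. Its side cells are $\mathit{in}_j,\mathit{pass}_j,\mathit{hit}_j$ for $0\le j\le\ell$, and $\mathit{reg}_j(i,\beta)$ for $0\le j<\ell$, $1\le i\le S$ and $\beta\in\{0,1\}$. Set
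$$\mathit{start}=\mathit{in}_0,\qquad \mathit{out}_0=\mathit{pass}_0,\qquad \mathit{out}_1=\mathit{hit}_0.$$
A run is one execution of the nondeterministic procedure $\mathrm{Test}_0$. In general, $\mathrm{Test}_j$ takes $j$ queries and returns a pattern of length $j$. A branch on which a requirement fails has no continuation.

**Procedure $\mathrm{Test}_\ell(q_1,\dots,q_\ell)$:**

1. *Load.* For each drum cell $\sigma$ in order, guess whether it belongs to a set $v$. If it does, execute $\mathit{in}_\ell\to\sigma$. Require $|v|=N/2$.
2. *Probe.* Guess a drum cell $\omega$ and execute $\omega\to\mathit{hit}_\ell$. For each $\sigma$ in order, guess whether it belongs to a set $v'$. If it does not, execute $\sigma\to\mathit{pass}_\ell$. Require $|v'|=N/2$ and $\omega\in v'$.
3. Clear the drum and return $\omega$.

The controller checks these requirements as it goes, using counters. It stores neither $v$ nor $v'$.

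**Procedure $\mathrm{Test}_j(q_1,\dots,q_j)$, for $j<\ell$:**

1. For each phase $\rho=1,\dots,P$:
   - Execute $\mathit{in}_j\to\mathit{in}_{j+1}$.
   - Perform any finite number of *trials*, each consisting of the following.
     - Guess a query $q$ and call $\mathrm{Test}_{j+1}(q_1,\dots,q_j,q)$, obtaining $\omega$.
     - Guess a level-$j$ certificate $z$ that fits $(\rho,q,\omega)$.
     - Execute $\mathit{hit}_{j+1}\to\mathit{hit}_j$, and $\mathit{hit}_{j+1}\to\mathit{reg}_j(i,z_i)$ for every $i$.
     - Clear $\mathit{in}_{j+1}$, execute $\mathit{pass}_{j+1}\to\mathit{in}_{j+1}$, and clear $\mathit{pass}_{j+1}$ and $\mathit{hit}_{j+1}$.
   - Execute $\mathit{in}_{j+1}\to\mathit{pass}_j$ and clear $\mathit{in}_{j+1}$.
2. Guess a level-$j$ certificate $z^*$. Execute $\mathit{reg}_j(i,1-z^*_i)\to\mathit{pass}_j$ for every $i$.
3. Clear all cells $\mathit{reg}_j(i,\beta)$ and return the pattern of $z^*$.

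The controller verifies every certificate it guesses. It is a fixed nondeterministic Turing machine with input $(\Phi,\ell)$ that uses space $(m\ell)^{O(1)}$. The marking machine therefore has size $s=(m\ell)^{O(1)}$ and can be built in polynomial time.

We have the controller erase each variable, and reset its scratch space, once they are no longer needed. This ensures three properties:

- The configuration after a load does not depend on $v$.
- The configuration at a return depends only on the configuration at the call and the pattern returned.
- All trials in a given phase of a call begin and end in the same configuration.

When $\mathrm{Test}_j$ is called, the drum and all side cells of level at least $j$ are clear, except possibly $\mathit{in}_j$. On return, only $\mathit{pass}_j$ and $\mathit{hit}_j$ can have changed. If $\mathit{in}_j$ was clear, both remain clear. In particular, every run leaves the drum clear. Let $\mathscr F_{\Phi,\ell}$ be the filter that Lemma 7 produces from this machine.

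**Lemma 11.** If $\Phi$ is satisfiable, then $\operatorname{opt}(\mathscr F_{\Phi,\ell})\le2^{(m\ell)^{O(1)}}$.

*Proof.* By Lemma 7, it suffices to give a correct observer. Fix a satisfying assignment $f$. The *true pattern* of a call $\mathrm{Test}_j(q_1,\dots,q_j)$ is $(\hat f(q_1),\dots,\hat f(q_j))$. It is determined by the controller's configuration.

The observer keeps two bits. During each load, it records whether the true pattern belongs to $v$. If it does, and that call of $\mathrm{Test}_\ell$ returns the true pattern, the observer *sounds an alarm*. Its second bit, which it displays, records whether an alarm has ever sounded.

We prove two statements about every execution of $\mathrm{Test}_j$ that begins with $\mathit{in}_j$ marked, by downward induction on $j$.

- **(A)** If $\mathit{hit}_j$ is clear on return, then $\mathit{pass}_j$ is marked and no alarm sounds during the execution.
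- **(B)** If $\mathit{pass}_j$ is clear on return and the true pattern is returned, then an alarm sounds during the execution.

Let $j=\ell$. Then $\mathit{hit}_\ell$ is marked exactly when $\omega\in v$. Also $\mathit{pass}_\ell$ is marked exactly when $v\not\subseteq v'$, which means $v\ne v'$. In (A), we have $\omega\in v'\setminus v$, so $v\ne v'$ and no alarm sounds. In (B), the true pattern $\omega$ lies in $v'=v$, so an alarm sounds.

Let $j<\ell$. In (A), no trial marks $\mathit{hit}_{j+1}$. Each phase begins with $\mathit{in}_{j+1}$ marked. By (A) at level $j+1$, each successive trial sounds no alarm and leaves $\mathit{in}_{j+1}$ marked. The end of the phase therefore marks $\mathit{pass}_j$.

In (B), the trials of every phase must leave $\mathit{in}_{j+1}$ clear. So every phase has a trial whose call begins with $\mathit{in}_{j+1}$ marked and ends with $\mathit{pass}_{j+1}$ clear. Call this trial *decisive*. By (A), its call marks $\mathit{hit}_{j+1}$, so the cells $\mathit{reg}_j(i,z_i)$ of its certificate $z$ become marked. Since step 2 does not mark $\mathit{pass}_j$, we have $z=z^*$.

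By Lemma 9(1), $z^*$ contains a claim $(q,\beta)$ with $\hat f(q)=1-\beta$. Consider the decisive trial in the phase assigned to this claim. Because $z^*$ fits, that trial uses the query $q$ and obtains $(\sigma,1-\beta)$, where $\sigma$ is the pattern of $z^*$. By hypothesis $\sigma$ is the true pattern of the outer call, so $(\sigma,1-\beta)$ is the true pattern of the inner call. By (B) at level $j+1$, an alarm sounds.

Finally, $\mathrm{Test}_0$ always returns its true pattern, the empty one. If the observer displays $1$, then $\mathit{hit}_0$ is marked by (A). If it displays $0$, then $\mathit{pass}_0$ is marked by (B). The observer is correct. ∎

For the converse, regard an execution of $\mathrm{Test}_j$ as a sequence of steps. Call it *quiet* if, when started with $\mathit{in}_j$ marked, it marks $\mathit{pass}_j$ but not $\mathit{hit}_j$. Call it *loud* if, when so started, it marks $\mathit{hit}_j$ but not $\mathit{pass}_j$. A trial is quiet or loud when its call is. A deterministic filter reads a sequence of steps through the encoding $\langle\cdot\rangle$.

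**Lemma 12.** Let $\Phi$ be unsatisfiable. Let $\mathscr H$ be a deterministic filter over $\{\mathtt a,\mathtt b\}$ with all transitions defined and fewer than $\binom N{N/2}$ states. For every $j$, every configuration that calls $\mathrm{Test}_j$, and every state $h$ of $\mathscr H$, the call has a quiet and a loud execution that return the same pattern and lead $\mathscr H$ from $h$ to the same state.

*Proof.* We use downward induction on $j$.

For $j=\ell$, there are two sets $v_0\ne v_1$ of size $N/2$ whose loads lead $\mathscr H$ from $h$ to the same state. Continue both with the same steps, choosing $v'=v_1$ and $\omega\in v_1\setminus v_0$. The execution that loads $v_0$ is quiet, and the one that loads $v_1$ is loud.

Let $j<\ell$. We build a quiet execution with many opportunities for undetected substitution, and afterward decide which of them to use.

*The phases.* Construct the phases in order. Suppose the execution has been fixed up to the point where the trials of phase $\rho$ begin. Form a directed graph on the states of $\mathscr H$, with an edge from $h'$ to $h''$ if some quiet trial of this phase leads from $h'$ to $h''$. The graph is finite, so zero or more quiet trials take $\mathscr H$ to a state $h_\rho$ in a strongly connected component that no edge leaves. Perform them.

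For each query $q$, begin a trial from $h_\rho$ by guessing $q$, and apply the induction hypothesis to its call. This gives a quiet and a loud execution with a common returned pattern $\omega_\rho(q)$. The pattern is fixed before any certificate is chosen.

Now let $z$ be any certificate that fits $(\rho,q,\omega_\rho(q))$. Complete both trials with the same steps, guessing $z$. We obtain a quiet trial $T_{\rho,q,z}$ and a loud *twin*, which lead $\mathscr H$ from $h_\rho$ to the same state.

For each of the finitely many such pairs $(q,z)$ in turn, perform $T_{\rho,q,z}$ and then quiet trials that bring $\mathscr H$ back to $h_\rho$. These exist by the choice of $h_\rho$. Then end the phase.

*The final certificate.* Once all phases are built, $\omega_\rho(q)$ is defined for every $\rho$ and $q$. There are $M2^\ell$ phases and at most $2^\ell$ patterns of length $j+1$. So for each $q$, some pattern occurs as $\omega_\rho(q)$ in at least $M$ phases. Write it as $(\sigma(q),1-\beta(q))$.

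For some $\sigma\in\{0,1\}^j$, the set $Q'=\{q:\sigma(q)=\sigma\}$ has density at least $2^{-\ell}$. Lemma 9(2) gives a refutation with at most $M$ claims, all of the form $(q,\beta(q))$ with $q\in Q'$. Each claim has at least $M$ phases in which $\omega_\rho(q)=(\sigma,1-\beta(q))$. We can therefore assign the claims greedily to distinct such phases.

This defines a certificate $z^*$ with pattern $\sigma$. Finish the execution using $z^*$. All its trials are quiet, so the execution is quiet.

*The loud execution.* Every phase $\rho$ contains a trial $T_{\rho,q,z^*}$. Indeed, if $z^*$ assigns a claim to $\rho$, take that claim's query, and otherwise take any query. In each phase, replace one such trial by its twin. This changes neither the controller's configuration nor the state of $\mathscr H$ at the end of any trial of this call. The new execution thus returns $\sigma$ and leads $\mathscr H$ to the same final state.

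Start the new execution with $\mathit{in}_j$ marked. In each phase, the trials before the twin keep $\mathit{in}_{j+1}$ marked and mark no cell of level $j$. The twin marks $\mathit{hit}_j$ and the cells $\mathit{reg}_j(i,z^*_i)$, and leaves $\mathit{in}_{j+1}$ clear. The later trials of that phase have clear input and mark nothing. So no phase marks $\mathit{pass}_j$. Step 2 does not mark it either, since no $\mathit{reg}_j(i,1-z^*_i)$ is marked. The execution is loud. ∎

**Lemma 13.** If $\Phi$ is unsatisfiable, then $\operatorname{opt}(\mathscr F_{\Phi,\ell})\ge\binom N{N/2}\ge2^N/(N+1)$.

*Proof.* Suppose a deterministic $\mathscr H$ with fewer than $\binom N{N/2}$ states output simulates $\mathscr F_{\Phi,\ell}$. Fill in its missing transitions with self-loops, which preserves output simulation. Apply Lemma 12 to $\mathrm{Test}_0$ and the initial state of $\mathscr H$.

We get runs with results $\{0\}$ and $\{1\}$ whose encodings, followed by $\#$, reach the same state of $\mathscr H$. By Lemma 7(1), the nonempty color set of that state is contained in both $\{0\}$ and $\{1\}$, a contradiction. ∎

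**Theorem 14.** Fix $0<\varepsilon<1$. Given an $n$-state filter $\mathscr F$, it is NEXP-hard to distinguish
$$\operatorname{opt}(\mathscr F)\le2^{n^\varepsilon}\qquad\text{from}\qquad\operatorname{opt}(\mathscr F)\ge2^{\,n-n^\varepsilon}.$$
This holds for filters with two observations, two colors and one color per state.

*Proof.* We reduce from the problem in Lemma 3, padding $\Phi$ so that $m$ exceeds a suitable constant. By Lemmas 7 and 11, there is an absolute constant $c_0$ such that $\mathscr F_{\Phi,\ell}$ has $N\le n\le N+(m\ell)^{c_0}$ states, and has optimum at most $2^{(m\ell)^{c_0}}$ if $\Phi$ is satisfiable.

Choose an integer $c_1>c_0/\varepsilon$ and set $\ell=c_1\lceil\log_2m\rceil$. Then $m^{c_1}\le N\le(2m)^{c_1}$, so the filter is built in polynomial time. For large $m$,
$$(m\ell)^{c_0}+\log_2(N+1)\le N^\varepsilon\le n^\varepsilon.$$
If $\Phi$ is satisfiable, the optimum is therefore at most $2^{n^\varepsilon}$. Otherwise, Lemma 13 bounds its logarithm from below by
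$$N-\log_2(N+1)\ge n-(m\ell)^{c_0}-\log_2(N+1)\ge n-n^\varepsilon.\qquad∎$$

**Theorem 15.** PFDM-DEC, with $k$ in binary, is NEXP-complete, even for two observations and two colors.

*Proof.* Membership is Lemma 5. For hardness, use Theorem 14 with $\varepsilon=1/2$ and $k=2^{\lceil\sqrt n\rceil}$. ∎

The encoding of $k$ matters. If $k$ is unary, Lemma 5 puts the problem in PSPACE, and [1] proves it PSPACE-hard already for $k=1$. The problem is thus classified under both encodings.

### E. Can the minimizer's size be approximated?

To *estimate the optimum within a factor $R$* is to output a number between $\operatorname{opt}(\mathscr F)$ and $R\cdot\operatorname{opt}(\mathscr F)$. The answer $2^n$ achieves the factor $2^n$.

**Theorem 16.** For each fixed $0<\varepsilon<1$, estimating the optimum within a factor $2^{n-n^\varepsilon}$ is NEXP-hard. It cannot be done in polynomial time. It cannot be done in polynomial space unless PSPACE = NEXP, or in exponential time unless EXP = NEXP.

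*Proof.* Apply Theorem 14 with $\varepsilon/2$. The two thresholds differ by a factor $2^{n-2n^{\varepsilon/2}}$, which exceeds $2^{n-n^\varepsilon}$ for large $n$. An estimate would therefore separate the two cases. The statement about polynomial time is unconditional because P ≠ NEXP. ∎

The next lemma limits any further strengthening.

**Lemma 17.** Given $\mathscr F$ and an integer $0\le t\le n$, the optimum can be estimated within a factor $2^{n-t}$ in space polynomial in $|\mathscr F|+2^t$.

*Proof.* Use Lemma 5 to test each $k\le2^t$. Output the least $k$ that succeeds, or $2^n$ if none does. ∎

Suppose Theorem 16 held with $n^\varepsilon$ replaced by a polynomial-time computable function $t(n)=n^{o(1)}$. Then every language in NEXP would be decidable in space $2^{m^{o(1)}}$ on inputs of length $m$.

## VI. Filters compared with automata

The table lists the decision problems, with the size bound in binary.

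| Input → minimizer | Automata | Filters |
|---|---|---|
| Deterministic → deterministic | in P | NP-complete [3] |
| Nondeterministic → nondeterministic | PSPACE-complete [15] | PSPACE-complete [1] |
| Nondeterministic → deterministic | PSPACE-complete [7], [15] | **NEXP-complete** (Theorem 15) |

Zhang and Shell observed that the gap in the first row closes in the second. Theorem 15 shows that it reopens in the third, unless PSPACE = NEXP. The states of a minimal DFA are the equivalence classes of reachable subsets, and these can be counted one at a time in polynomial space. A deterministic filter must instead choose among permitted outputs. In Construction 10, the small implementation makes those choices according to an exponentially long satisfying assignment.

The second row also admits a gap version, by a much simpler argument. It guards a hard component with a universality test, a device used for automata in [7]. See [16] for the inapproximability of NFA minimization.

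**Lemma 18.** Fix $0<\varepsilon<1$. For $n$-state filters with two observations and two colors, it is PSPACE-hard to tell whether a smallest output simulating filter, possibly nondeterministic, has one state or at least $n-n^\varepsilon$ states.

*Proof.* Take an $m$-state NFA over $\{0,1\}$, and encode its letters as $\mathtt a$ and $\mathtt{ba}$. Put $N=(2m+3)^{\lceil1/\varepsilon\rceil}$.

The filter has two components. The first simulates the NFA using $2m$ states, and moves on $\mathtt{bb}$ from accepting states to an absorbing state. The second uses two states to wait for the first $\mathtt{bb}$, and then enters a path $p_0,\dots,p_N$ labeled by $\mathtt a$. Color $p_N$ with $1$ and all other states with $0$. Then $N\le n\le N+2m+4$.

If the NFA is universal, every string that reaches $p_N$ also reaches the absorbing state. One state of color $0$ then suffices.

If the NFA rejects $w$, then $\mathrm{code}(w)\,\mathtt{bb}\,\mathtt a^i$ has output $\{0\}$ for $i<N$ and $\{1\}$ for $i=N$. Any output simulating filter has a path for the latter string, ending in a state of color $1$. The last $N+1$ states on this path are distinct, since removing a loop would produce color $1$ for some $i<N$. So that filter has at least $N+1\ge n-(2m+3)\ge n-n^\varepsilon$ states. Lemma 4 completes the proof. ∎

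## VII. Conclusion

Deciding whether a nondeterministic filter has a deterministic implementation within a binary size bound is NEXP-complete. The hardness persists across almost the whole range of possible sizes, from $2^{n^\varepsilon}$ to $2^{n-n^\varepsilon}$. Unless EXP = NEXP, even exponential time cannot improve the worst-case approximation ratio of plain determinization by a factor $2^{n^\varepsilon}$.

Our hard instances contain cycles, and they permit both colors on many strings. The proof therefore does not cover acyclic inputs, or the string single-output filters of [4]. We leave the complexity of deterministic minimization for those classes open.
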